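# Sensor Capacity Determines the Finite-Time Rate of Continuous POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of simulation-based planning in discounted Partially Observable Markov Decision Processes (POMDPs) with continuous observations and no access to likelihoods. Existing tree search guarantees pay for a discretization or a sample of the observation space at every level, so their rates deteriorate with the horizon. We show that the relevant branching factor is instead $B_\tau$, the exponential of the sensor's Rényi capacity of order $\tau/(\tau-1)$. Let $\theta$ solve $\gamma^\theta B_\theta=1$. For every sensor with bounded Hölder densities whose capacity exceeds an explicit threshold, the minimax cost of estimating the optimal value within $\varepsilon$ is $\varepsilon^{-\theta+o(1)}$. A multilevel Voronoi planner attains this cost in both simulator calls and arithmetic operations. The lower bound holds even for planners that know the likelihoods. Below the threshold, the cost remains polynomial in $1/\varepsilon$. At any fixed horizon, the optimal exponent for the class of $s$-Hölder sensors in dimension $k$ is $2+k/s$, as for a single observation.

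## 1 Introduction

Online POMDP solvers search a tree of actions and observations generated by a simulator. With continuous observations, this tree has infinitely many branches. Kong and Indelman [1] make the branching finite by grouping sampled observations into Voronoi cells. Their planner needs only an observation generator, and they give a finite-time bound for its root value estimate. They leave the infinite-horizon case open.

The obstacle is the number of cells. Their bound requires a power of $1/\varepsilon$ cells at every node. The exponent of the resulting tree size is proportional to the horizon, and discounting calls for a horizon of order $\log(1/\varepsilon)$. This raises a basic question: **what branching factor does a continuous sensor actually impose on a planner?**

We answer it by viewing the sensor as a communication channel from states to observations. Its Rényi capacities define effective branching factors $B_\tau$, which do not grow as the partition is refined. Balancing them against the discount gives

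$$\gamma^\theta B_\theta=1 .$$

Our main theorem identifies $\theta$ as the exact minimax exponent of planning. It applies to each individual sensor whose Shannon capacity $C$ satisfies

$$e^{C}\ \ge\ \max\bigl\{2^{14}K\lceil\log_2K\rceil,\ \gamma^{-(2+k/s)}\bigr\},$$

where $K$ is the number of actions. In this regime the exponent does not depend on $K$, and knowing the likelihoods does not improve it. The state space, dynamics and bounded rewards are arbitrary.

The paper makes three contributions.

- **Particle beliefs.** We bound the error of an $N$-particle belief uniformly over all policies. The rate $N^{-1/\theta+o(1)}$ is optimal whenever $\theta>2$, for any number of actions.
- **Infinite horizons.** We give a likelihood-free planner with polynomial cost for every bounded Hölder sensor. We prove a matching lower bound in the regime above.
- **Finite horizons.** The accuracy exponent does not grow with the horizon. Above the capacity threshold, each further step of lookahead asymptotically multiplies the cost by $e^C$.

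## 2 Background

Sparse sampling [2] plans in arbitrary MDPs at a cost quasi-polynomial in $1/\varepsilon$. Exact exponents are known for open-loop planning [3], and polynomial upper bounds for finitely many successor states [4]. Beck et al. [5] obtain polynomial cost for general MDPs through recursive multilevel Monte Carlo [6]. Our tree search uses their telescoping idea. Their result needs exact simulation of the MDP, which for a POMDP would mean exact belief updates. Hoerger et al. [7] use multilevel Monte Carlo in POMDPs to reduce the cost of simulating the dynamics.

For continuous observations, Lim et al. [8] analyze weighted particle trees under likelihood access and a bounded Rényi divergence of order infinity. Their accuracy exponent grows with the depth. Tan and Xu [9] analyze filtering and planning under mixing and two-sided density bounds. Their particle exponent depends on the ratio of these bounds, and their binned search has rate $\tilde O(n^{-1/(Lk+2)})$ at depth $L$. The analysis in [1] assumes Hölder continuity of the belief update and of the value, whereas we assume it of the observation densities. To our knowledge, no earlier work identifies the minimax exponent for a given continuous sensor.

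Several of our tools come from information theory and statistics. Lemma 1 is a version of soft covering [10, 11] that is uniform over feedback policies. Lemma 5 is a form of the strong converse exponent of channel coding [12, 13]. Lemma 4 uses moment matching, as in [14, 15]. We prove the versions that we need.

## 3 Preliminary

### 3.1 Partially Observable Markov Decision Processes

Consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,\gamma,b_0\rangle$. The state space is standard Borel, there are $K\ge2$ actions, rewards lie in $[0,1]$, and $\gamma\in(0,1)$. A policy $\pi$ chooses $a_t$ as a measurable function of $z_{1:t}$. We write

$$V^\pi(b)=\mathbb E\sum_{t\ge0}\gamma^tr(x_t,a_t)\quad(x_0\sim b),\qquad V^*(b)=\sup_\pi V^\pi(b).$$

**Assumption 3.1 (Observation space).** $(\mathcal Z,D)$ is a compact metric space with a known probability measure $\lambda$. For some $k\ge1$ and $c_\lambda>0$, every closed ball of radius $u\le1$ has mass at least $c_\lambda u^k$.

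**Assumption 3.2 (Sensor).** The *sensor* is a nonempty set $\mathcal W$ of probability densities with respect to $\lambda$. For some $s\in(0,1]$, every $w\in\mathcal W$ satisfies

$$w\le w_{\max},\qquad |w(z)-w(z')|\le L_ZD(z,z')^s .$$

A POMDP *has sensor* $\mathcal W$ if $\mathbb P_Z(dz\mid x)=w_x(z)\lambda(dz)$, where $w_x\in\mathcal W$ and $w_x(z)$ is jointly measurable. The set $\mathcal W$ can describe one particular device or a whole smoothness class.

### 3.2 Simulation-Based POMDP Planning

The planner knows $\mathcal W$, $K$ and $\gamma$, but not the map $x\mapsto w_x$. One *simulator call* does one of the following:

- it draws $x\sim b_0$;
- given a previously returned $x$ and an action $a$, it returns $r(x,a)$ and $x'\sim\mathbb P_T(\cdot\mid x,a)$;
- given a previously returned $x$, it draws $z\sim\mathbb P_Z(\cdot\mid x)$.

We also treat the weaker *joint generator* $G(x,a)=(x',z,r)$ used in [1], which cannot redraw the observation at $x'$.

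Let $\mathcal N(\varepsilon)$ be the least number of calls with which some planner estimates $V^*(b_0)$ within $\varepsilon$, with probability at least $3/4$, in every POMDP with sensor $\mathcal W$. Define $\mathcal N_L(\varepsilon)$ in the same way for the undiscounted return $\sum_{t=0}^Lr(x_t,a_t)$.

Our upper bounds count all *operations*. These are simulator calls, real arithmetic, random draws, and partition look-ups (locating a cell, reading its mass, or sampling $\lambda$ within it). Look-ups take constant time for regular grids.

## 4 Finite-time Analysis of Particle Beliefs

We begin with the statistical part of the problem: how many particles determine the value of a belief?

### 4.1 The Effective Branching Factor

For $\tau>1$, put $p=\tau/(\tau-1)$ and define $B_\tau$ by

$$B_\tau^{1/\tau}=\inf_\varphi\sup_{w\in\mathcal W}\Bigl(\int w^p\varphi^{1-p}\,d\lambda\Bigr)^{1/p}=\sup_\omega\int\bigl(\mathbb E_{w\sim\omega}\,w^p\bigr)^{1/p}d\lambda .\tag{1}$$

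Here $\varphi$ ranges over positive probability densities, and $\omega$ over finitely supported distributions on $\mathcal W$. The number $\log B_\tau$ is the Rényi capacity of order $p$. The second equality is the theorem that Rényi radius equals Rényi capacity [16, Theorem 1].

Rényi capacity is nondecreasing in its order and continuous where finite. At order one it is the Shannon capacity $C$ [16, Section III]. Hence $B_\tau\le w_{\max}$ is continuous and nonincreasing in $\tau$, with limit $e^C$. Set

$$\theta=\inf\{\tau>1:\gamma^\tau B_\tau<1\}.\tag{2}$$

If $\theta>1$, it is the unique solution of $\gamma^\theta B_\theta=1$. We always have $\theta\ge C/\log(1/\gamma)$. If $C>0$, the ratio of the two sides tends to one as $\gamma\to1$.

### 4.2 Theoretical Analysis

**Theorem 1 (Uniform particle bound).** Let $\tau\ge2$ and $\gamma^\tau B_\tau<1$. There is a constant $A=A(\mathcal W,K,\gamma,\tau)$ such that, in every POMDP with sensor $\mathcal W$, the empirical measure $\hat b_N$ of $N$ independent draws from any belief $b$ satisfies

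$$\mathbb E\sup_\pi\bigl|V^\pi(\hat b_N)-V^\pi(b)\bigr|\le AN^{-1/\tau}.$$

*Proof sketch.* For a fixed observation sequence of length $t$, all policies together produce only $K^{t+1}$ action sequences. Controlling these costs a factor $O(\sqrt{t+1})$. Integrating over the observations costs $B_\tau^{t/\tau}$, which the discount absorbs. The full proof is in Appendix B. ∎

Hölder continuity is not used here. Theorem 3(i) shows that, when $\theta>2$, no estimator based on $N$ particles has a better exponent than $1/\theta$.

## 5 Finite-time Analysis of Continuous POMDP Planning

Theorem 1 does not say how to compute the value of a particle belief. We now show that computing it, without likelihoods, need not raise the exponent.

### 5.1 Multilevel Partitioning of the Observation Space

For $u\in(0,1]$, choose a maximal set of centers at pairwise distances greater than $u/2$. Let $\mathcal P_u$ be its Voronoi partition. Each cell has diameter at most $u$. It also contains a ball of radius $u/4$, so its mass is at least $c_\lambda(u/4)^k$.

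We use the cells to estimate likelihoods. Counting the draws from a state $x$ that land in the cell of $z$ estimates $w_x(z)$ to accuracy $\eta$ with $O(\eta^{-\kappa})$ draws, where

$$\kappa=2+k/s\ge3.$$

Doing so for every particle would give the exponent $\theta+\kappa$. Instead, most particles receive coarse weights, and progressively smaller groups supply signed corrections from finer partitions. This replaces the sum by $\max\{\theta,\kappa\}$.

### 5.2 Theoretical Analysis

The search over actions enters through

$$B_{\mathcal A}=2^{14}K\lceil\log_2K\rceil,\qquad \theta_{\mathcal A}=\frac{\log B_{\mathcal A}}{\log(1/\gamma)}.$$

Assumptions 3.1 and 3.2 are in force throughout.

**Theorem 2 (Finite-time bound).** Suppose that $\tau>\kappa$ and $\gamma^\tau\max\{B_\tau,B_{\mathcal A}\}<1$. There is a constant $c$ with the following property. For every $n\ge1$, every $\delta\in(0,1)$ and every POMDP with sensor $\mathcal W$, the planner of Section 5.3 uses at most $n$ operations and, with probability at least $1-\delta$, returns $\hat V_n$ with

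$$|\hat V_n-V^*(b_0)|\le c\Bigl(\frac{\log(2/\delta)}{n}\Bigr)^{1/\tau}.$$

If also $\tau>\theta+k/s$, the same bound is attainable with the joint generator.

*Proof sketch.* The planner searches $T$ steps and calls itself on particle beliefs at the leaves. The search multiplies the recursive cost by $B_{\mathcal A}^T$, while discounting multiplies it by $O(\gamma^{\tau T})$. Building a leaf belief is an additive cost, so it does not compound. The full proof is in Appendix C. ∎

Call $\mathcal W$ *rich* if $\mathcal Z=[0,1]^k$ with the Euclidean metric and Lebesgue measure, and, for some $\eta>0$, $\mathcal W$ contains every density with $|w-1|\le\eta$ and $s$-Hölder constant at most $\eta$.

**Theorem 3 (Lower bounds).** As $\varepsilon\to0$:

(i) If $\theta>2$, then $\mathcal N(\varepsilon)\ge\varepsilon^{-\theta+o(1)}$. This holds even if the planner sees the sampled states, knows $\mathbb P_T$, $\mathbb P_Z$ and $r$, and pays only for draws from $b_0$.

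(ii) If $\mathcal W$ is rich, then $\mathcal N(\varepsilon)\ge\varepsilon^{-\kappa+o(1)}$.

(iii) For every sensor, $\mathcal N(\varepsilon)\ge\varepsilon^{-\log K/\log(1/\gamma)+o(1)}$.

*Proof sketch.* For (i), the hidden state sends a codeword through the sensor. The agent is rewarded for guessing a label correlated with that codeword. We choose a code that best trades its size against its decoding probability, and then hide the correlations by moment matching. All three parts are proved in Appendix D. ∎

These bounds combine into the main theorem.

**Theorem 4 (Exact exponent of continuous POMDP planning).** For every sensor,

$$\mathcal N(\varepsilon)\le\varepsilon^{-\max\{\kappa,\theta,\theta_{\mathcal A}\}+o(1)}.$$

If $\theta\ge\max\{\kappa,\theta_{\mathcal A}\}$, and in particular if $e^C\ge\max\{\gamma^{-\kappa},B_{\mathcal A}\}$, then

$$\boxed{\ \mathcal N(\varepsilon)=\varepsilon^{-\theta+o(1)},\qquad\text{where }\gamma^\theta B_\theta=1.\ }$$

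If $\mathcal W$ is rich and $\max\{\kappa,\theta\}\ge\theta_{\mathcal A}$, then $\mathcal N(\varepsilon)=\varepsilon^{-\max\{\kappa,\theta\}+o(1)}$. All the upper bounds also hold for the number of operations.

*Proof.* Apply Theorem 2 with $\delta=1/4$ to each $\tau>\max\{\kappa,\theta,\theta_{\mathcal A}\}$, and compare with Theorem 3. The sufficient condition follows from $\theta\ge C/\log(1/\gamma)$. ∎

**Corollary 5 (Finite horizons).**

(i) For every $\tau>\kappa$ and $B>\max\{B_\tau,B_{\mathcal A}\}$, there is a constant $c$ such that $\mathcal N_L(\varepsilon)\le cB^L\varepsilon^{-\tau}$ for all $L\ge1$ and $\varepsilon\le1$.

(ii) For each fixed $L\ge1$, we have $\mathcal N_L(\varepsilon)\le\varepsilon^{-(2+k/s)+o(1)}$, with equality for rich sensors. Both statements also hold for the joint generator.

(iii) If $e^C\ge B_{\mathcal A}$, then

$$\lim_{\varepsilon\to0}\liminf_{L\to\infty}\mathcal N_L(\varepsilon)^{1/L}=\lim_{\varepsilon\to0}\limsup_{L\to\infty}\mathcal N_L(\varepsilon)^{1/L}=e^C.$$

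The proof is in Appendix E.

**Remark 1 (Scope).** The unknown initial belief in Theorem 3(i) is inessential. One extra step makes $b_0$ a known point mass and moves the unknown law into the first transition. For action selection, running the planner with each first action forced estimates all $Q^*(b_0,a)$ at the same rate.

### 5.3 ML-Voro

The planner, ML-Voro, works on blocks of $T$ steps, where $T$ does not depend on the accuracy. A block has three components.

1. A histogram of fixed resolution provides a distribution from which to sample observation branches.
2. A multilevel search evaluates many branches coarsely and few accurately.
3. At each leaf, the partitions $\mathcal P_u$ produce a signed particle belief. Its size is matched to the accuracy requested at that leaf.

The next block treats this particle belief as exact. Drawing from it takes constant time, so the cost of conditioning on earlier observations is not paid again. Appendix A gives the pseudocode.

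## 6 Examples

**Additive noise.** Let $\mathcal Z$ be a torus with the uniform measure, and let $\mathcal W$ consist of all translates of a Hölder density $f$. Averaging over translations and applying Jensen's inequality shows that $\varphi=1$ is optimal in (1). Thus $C=\int f\log f\,d\lambda$, and the equation for $\theta$ becomes

$$\|f\|_{L^{\theta/(\theta-1)}}=1/\gamma .$$

For instance, take a bearing sensor with Lipschitz noise supported on at most a fraction $1/B_{\mathcal A}$ of the circle. This equation gives its exact planning exponent for every $\gamma\ge B_{\mathcal A}^{-1/3}$.

**LightDark.** The modified LightDark sensor of [1] satisfies our assumptions with $k=s=1$. Corollary 5 gives error $n^{-1/3+o(1)}$ at every fixed horizon, and Theorem 2 gives a polynomial infinite-horizon rate. Its capacity is below our threshold, so we claim only upper bounds for it.

## 7 Conclusion

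The branching factor that a continuous sensor imposes on a planner is governed by its capacity. Above an explicit threshold, one equation in the Rényi capacity gives the exact cost of discounted planning. Voronoi partitions attain this cost when they are used at several resolutions to estimate particle weights.

**Limitations.** When actions dominate, our bounds on the branching factor are $K$ and $O(K\log K)$, and the exact exponent is not determined. For the joint generator, the discounted upper bound has $\theta+k/s$ in place of $\theta$. The results are worst-case over dynamics and rewards. The constants are large, and we make no claim about practical performance.

---

# Supplementary Materials

## A Algorithm and Parameter Design

### A.1 Notation

In Appendices A–C we multiply rewards by $1-\gamma$, so that $\alpha_\pi(x):=V^\pi(\delta_x)\in[0,1]$. For a finite signed measure $\mu$, define

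$$V(\mu)=\sup_\pi\int\alpha_\pi\,d\mu,\qquad \Gamma(\mu)=\sup_\pi\Bigl|\int\alpha_\pi\,d\mu\Bigr|,\qquad \mathsf m(\mu)=|\mu|(\mathcal X).$$

Then $V$ is positively homogeneous, $\Gamma$ is a seminorm, and

$$|V(\mu)-V(\nu)|\le\Gamma(\mu-\nu)\le\mathsf m(\mu-\nu).$$

The suprema can be restricted to a countable set of policies. Indeed, if the actions of two policies up to time $t$ agree outside a set of $\lambda^{\otimes t}$-measure $\eta$, their functions $\alpha_\pi$ differ by at most $w_{\max}^t\eta+\gamma^t$. This justifies the measurability and selection steps below.

For a random variable $Y$, write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. For independent centered variables and $q\ge2$, we use the inequality [17]

$$\Bigl\|\sum_nY_n\Bigr\|_q^2\le(q-1)\sum_n\|Y_n\|_q^2 .\tag{3}$$

### A.2 Parameters

Fix $\tau$ as in Theorem 2. Put $q=2\lceil\log_2K\rceil$, so that $K^{1/q}\le\sqrt2$. Choose $T$ so large that

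$$\Delta:=\lfloor T\log_2(1/\gamma)\rfloor\ge7,\qquad 2^{7\tau}(\gamma^\tau B_{\mathcal A})^T\le\tfrac12 .\tag{4}$$

Note that $\gamma^T\le2^{-\Delta}\le2\gamma^T$. Constants in $O(\cdot)$ may depend on $\mathcal Z,\lambda,\mathcal W,K,\gamma,\tau$ and $T$. They never depend on the POMDP, the input measure, the history or the accuracy level.

### A.3 Algorithm: ML-Voro

The input is a signed measure $\mu=\sigma|\mu|$ with $\mathsf m(\mu)=1$ and $\sigma=\pm1$. It is accessed through draws of $(x,\sigma(x))$ with $x\sim|\mu|$. A history $h=(a_0,z_1,\dots,a_{t-1},z_t)$ has length $|h|=t$. Every call uses fresh randomness.

**Estimate$_j(\mu)$**

1. If $j\le0$, return $0$.
2. Set $J=j+6$ and build $\hat P$ by Lemma 2.
3. Return Search$_J(\emptyset)$, clipped to $[-1,1]$.

**Search$_i(h)$**, with $\mu$, $J$ and $\hat P$ taken from the enclosing call:

1. If $i=-1$, return $0$.
2. If $|h|=T$, obtain $(\nu,\hat R)$ from Lemma 3 at level $i$. Return
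$$\frac{\hat R+\gamma^T\,\mathsf m(\nu)\,\mathrm{Estimate}_{i-\Delta}\bigl(\nu/\mathsf m(\nu)\bigr)}{\hat P(h)},$$
where the second term of the numerator is zero if $\nu=0$.
3. Set $l^*=i+1$ if $|h|<T-1$, and $l^*=\min\{i+1,J\}$ if $|h|=T-1$.
4. For each action $a$ and each $l=0,\dots,l^*$, draw $216q\cdot6^{\,i+1-l}$ independent observations $z$ with density $\hat P(haz)/\hat P(h)$. Let $S_{a,l}$ be the average of $\mathrm{Search}_l(haz)-\mathrm{Search}_{l-1}(haz)$ over these draws.
5. Return $\max_aS_a$, where $S_a=\sum_lS_{a,l}$.

The planner returns the median of $\lceil8\log(2/\delta)\rceil$ independent runs of Estimate$_j(b_0)$. It uses the largest $j$ whose cost bound in (7) fits the budget.

## B Proof of Theorem 1

Theorem 1 is the case $\xi=1$ of the following lemma.

**Lemma 1 (Weighted sampling).** Let $\tau\ge2$, $\gamma^\tau B_\tau<1$ and $q\ge2$. There is a constant $A$ such that, for independent copies $(\xi_n,X_n)$ of any random pair $(\xi,X)\in\mathbb R\times\mathcal X$ with $\|\xi\|_q<\infty$,

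$$\Bigl\|\Gamma\Bigl(\frac1N\sum_{n\le N}\xi_n\delta_{X_n}-\mathbb E[\xi\delta_X]\Bigr)\Bigr\|_q\le A\|\xi\|_qN^{-1/\tau}.$$

*Proof.* Let $p=\tau/(\tau-1)\le2$. Choose $B>B_\tau$ with $\gamma^\tau B<1$. By (1), there is a positive density $\varphi$ with $\int w^p\varphi^{1-p}d\lambda\le B^{p-1}$ for all $w\in\mathcal W$. Write $\varphi_t=\varphi^{\otimes t}$. Integrals over $z=z_{1:t}$ are with respect to $\lambda^{\otimes t}$.

**Step 1: A moment bound under feedback.** For an action sequence $\mathbf a=a_{0:t}$, put

$$g_{x,\mathbf a}(z)=\mathbb E\Bigl[r(x_t,a_t)\prod_{i=1}^tw_{x_i}(z_i)\Bigr],$$

where the states start at $x$ and follow $\mathbf a$. If $\pi(z)$ denotes the actions that $\pi$ takes along $z$, then

$$\alpha_\pi(x)=\sum_t\gamma^t\int g_{x,\pi(z)}(z).$$

We claim that

$$\int g_{x,\pi(z)}(z)^p\,\varphi_t(z)^{1-p}\le B^{t(p-1)}.\tag{5}$$

Use Jensen's inequality to move the power inside the expectation, and bound $r$ by one. Since $a_{i-1}$ depends only on $z_{1:i-1}$, the result is an iterated integral in the order $x_1,z_1,\dots,x_t,z_t$. Integrating from the last variable to the first, each $z_i$ contributes at most $B^{p-1}$. This proves (5).

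**Step 2: Random signs.** Fix states $x^1,\dots,x^N$ and a vector $c\in\mathbb R^N$. Let $e_1,\dots,e_N$ be independent uniform signs. With the convention $0/0=0$, define

$$v_{\mathbf a}(z)=\Bigl(\sum_n|c_n|^pg_{x^n,\mathbf a}(z)^p\Bigr)^{1/p},\qquad Y_t(z)=\max_{\mathbf a}\frac{\bigl|\sum_ne_nc_ng_{x^n,\mathbf a}(z)\bigr|}{v_{\mathbf a}(z)}.$$

For every policy, Hölder's inequality and (5) give

$$\int\Bigl|\sum_ne_nc_ng_{x^n,\pi(z)}(z)\Bigr|\le\int Y_t(z)\,v_{\pi(z)}(z)\le\Bigl(\int Y_t^\tau\varphi_t\Bigr)^{1/\tau}B^{t/\tau}\|c\|_{\ell^p}.$$

The right side does not depend on the policy.

Put $u_t=\max\{q,\tau\}+(t+1)\log K$. Khintchine's inequality and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ show that, for each $z$,

$$\|Y_t(z)\|_{u_t}\le K^{(t+1)/u_t}\sqrt{u_t}\le e\sqrt{u_t}.$$

By Jensen's inequality and Fubini's theorem, the same bound holds for the $L^q$ norm of $(\int Y_t^\tau\varphi_t)^{1/\tau}$. Therefore

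$$\Bigl\|\Gamma\Bigl(\sum_ne_nc_n\delta_{x^n}\Bigr)\Bigr\|_q\le A_0\|c\|_{\ell^p},\qquad A_0=e\sum_{t\ge0}(\gamma B^{1/\tau})^t\sqrt{u_t}<\infty .$$

**Step 3: Symmetrization.** The quantity in the lemma is at most $\frac2N\|\Gamma(\sum_ne_n\xi_n\delta_{X_n})\|_q$. Apply Step 2 conditionally on the pairs $(\xi_n,X_n)$. Since $q\ge p$, Minkowski's inequality gives

$$\Bigl\|\Bigl(\sum_n|\xi_n|^p\Bigr)^{1/p}\Bigr\|_q\le N^{1/p}\|\xi\|_q .$$

The lemma follows with $A=2A_0$. ∎

## C Proof of Theorem 2

### C.1 Block decomposition

Fix $\mu=\sigma|\mu|$ with $\mathsf m(\mu)=1$. For a history $h$ of length $T$, draw $x_0\sim|\mu|$ and generate $x_{1:T}$ using the actions of $h$. Put

$$\Lambda=\prod_{t=1}^Tw_{x_t}(z_t),\qquad r_{<T}=\sum_{t<T}\gamma^tr(x_t,a_t),$$

and define

$$P(h)=\mathbb E\Lambda,\qquad R(h)=\mathbb E[\sigma(x_0)\Lambda\,r_{<T}],\qquad \mu_h=\mathbb E[\sigma(x_0)\Lambda\,\delta_{x_T}].$$

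The value of a policy is the integral over $z_{1:T}$ of $R(h)+\gamma^T\int\alpha_{\pi_h}d\mu_h$. Here $h$ follows the policy, and $\pi_h$ is its continuation after $h$. The continuations can be optimized separately. Backward induction then gives

$$V(\mu)=\max_{a_0}\int\lambda(dz_1)\cdots\max_{a_{T-1}}\int\lambda(dz_T)\,\bigl[R(h)+\gamma^TV(\mu_h)\bigr].\tag{6}$$

The bracket has absolute value at most $P(h)$, because $r_{<T}\le1-\gamma^T$ and $\mathsf m(\mu_h)\le P(h)$.

### C.2 Sampling the observation branches

**Lemma 2 (Proposal).** For $j\ge1$, one can use $O(j)$ operations to build a function $\hat P\ge\frac12$ on histories of length at most $T$, such that

$$\hat P(\emptyset)=1,\qquad\int\hat P(haz)\,\lambda(dz)=\hat P(h)\quad(|h|<T).$$

Evaluating $\hat P$ and sampling its conditional densities cost $O(1)$. With probability at least $1-2^{-q(j+2)}$, every history of length $T$ satisfies $P(h)\le2\hat P(h)$.

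*Proof.* Fix $u\le1$ with $TL_Zw_{\max}^{T-1}u^s\le\frac12$. Generate $N$ independent trajectory trees [18] of depth $T$. Each starts from $|\mu|$ and draws one next state and one observation for every action at every node.

For a history $h$, take the fraction of trees whose observations along the actions of $h$ lie in the same cells of $\mathcal P_u$ as the observations of $h$. Divide by the product of the masses of these cells, and call the result $\tilde P(h)$. Set $\hat P=(1+\tilde P)/2$. The identities hold by construction, and $\hat P$ is described by a table of constant size.

For $|h|=T$, the mean of $\tilde P(h)$ is the average of $P$ over a product cell. By the choice of $u$, this mean is within $\frac12$ of $P(h)$. Hoeffding's inequality and a union bound over the table show that $N=O(j)$ puts every entry within $\frac12$ of its mean, with the stated probability. On this event, $P\le1+\tilde P=2\hat P$. ∎

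### C.3 Likelihood-free belief updates

**Lemma 3 (Multilevel Voronoi filter).** Given $h$ of length $T$ and $i\ge0$, one can use $O(2^{\tau i})$ operations to build a number $\hat R$ and a finitely supported signed measure $\nu$, with a constant-time sampler, such that

$$\|\hat R-R(h)\|_q+\|\Gamma(\nu-\mu_h)\|_q\le2^{-i},\qquad\|\mathsf m(\nu)\|_q\le P(h)+1 .$$

If $\tau>\theta+k/s$, the joint generator suffices.

*Proof.* **Step 1: Likelihood estimates.** Fix $x$, $z$ and $l\ge0$. Let $E$ be the cell of $\mathcal P_{2^{-l/s}}$ that contains $z$. Draw $n_l=\lceil2^{\kappa l}\rceil$ observations from $x$, and let $Y$ count those in $E$. Estimate $w_x(z)$ by

$$\min\{w_{\max},\,Y/(n_l\lambda(E))\}.$$

The average of $w_x$ over $E$ is within $L_Z2^{-l}$ of $w_x(z)$. Rosenthal's inequality for the binomial gives $\|Y-\mathbb EY\|_q=O(\sqrt{n_l\lambda(E)}+1)$. Moreover, $n_l\lambda(E)\ge c_\lambda4^{l-k}$. The estimate therefore has $L^q$ error $O(2^{-l})$.

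Multiplying these bounded estimates along a state path gives a weight $\Lambda_l$. It costs $O(2^{\kappa l})$ operations and satisfies $\|\Lambda_l-\Lambda\|_q=O(2^{-l})$.

**Step 2: Construction.** Let $l_0\le i_0$ be integer constants, to be chosen in Step 4, and put $I=i+i_0$. Define

$$\xi_{l_0}=\sigma(x_0)\Lambda_{l_0},\qquad\xi_l=\sigma(x_0)(\Lambda_l-\Lambda_{l-1})\quad(l_0<l\le I).$$

The two weights in a difference use the same state path. Put $\tau_0=(\kappa+\tau)/2$. At level $l$, generate $N_l=\lceil2^{\tau I-\tau_0l}\rceil$ independent weighted paths. Set

$$\nu=\sum_{l=l_0}^I\frac1{N_l}\sum_{n\le N_l}\xi_l^{(n)}\delta_{x_T^{(l,n)}} .$$

Define $\hat R$ by the same formula, with $r_{<T}$ in place of $\delta_{x_T}$. Since $\tau_0>\kappa$, the cost is

$$O\Bigl(\sum_lN_l2^{\kappa l}\Bigr)=O(2^{\tau I}).$$

An alias table for sampling is built in linear time.

**Step 3: Error.** The mean of $\nu$ telescopes to $\mathbb E[\sigma(x_0)\Lambda_I\delta_{x_T}]$. This is within $O(2^{-I})$ of $\mu_h$ in the norm $\mathsf m$. We also have $\|\xi_l\|_q=O(2^{l_0-l})$. Since $\tau_0<\tau$, Lemma 1 gives

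$$\|\Gamma(\nu-\mathbb E\nu)\|_q\le\sum_lO(2^{l_0-l})\,2^{-I+\tau_0l/\tau}=O(2^{l_0-I}).$$

The same bounds hold for $\hat R$, by (3).

**Step 4: Mass.** The levels above $l_0$ contribute $O(2^{-l_0})$ to $\|\mathsf m(\nu)\|_q$. By (3), level $l_0$ contributes at most

$$P(h)+O(2^{-l_0})+O(N_{l_0}^{-1/2}).$$

Choose $l_0$ large, and then $i_0$ large. Both conclusions then hold for every $i\ge0$.

**Step 5: The joint generator.** Put $\tau'=\tau-k/s$, so that $\tau'>\max\{2,\theta\}$. Use only the partition $\mathcal P_{2^{-I/s}}$, and let $E_t$ be the cell of $z_t$.

At step $t$, call $G(x_{t-1},a_{t-1})$ exactly $n_t=\lceil1/\lambda(E_t)\rceil$ times. Suppose that $Y_t$ of the observations fall in $E_t$. Multiply the path weight by $Y_t/(n_t\lambda(E_t))$, and choose $x_t$ uniformly among the corresponding states. If $Y_t=0$, the path has weight zero.

In expectation, this step weights the transition kernel by the average of $w_{x_t}$ over $E_t$. The bias is therefore $O(2^{-I})$. Conditionally on the past, $Y_t$ is binomial with mean at most $2w_{\max}$, so the path weight has $L^q$ norm $O(1)$.

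Average $\lceil2^{\tau'I}\rceil$ such paths, each with its sign $\sigma(x_0)$. Lemma 1 with exponent $\tau'$, together with (3), gives error $O(2^{-I})$ and $\|\mathsf m(\nu)\|_q\le P(h)+O(2^{-I})$. The cost is $O(2^{\tau'I}2^{Ik/s})=O(2^{\tau I})$. Taking $i_0$ large finishes the proof. ∎

### C.4 The recursion

We prove by induction on $j$ that, for a constant $c_*$ and every input $\mu$,

$$\|\mathrm{Estimate}_j(\mu)-V(\mu)\|_q\le2^{-j},\qquad\mathrm{cost}(\mathrm{Estimate}_j)\le c_*2^{\tau j}.\tag{7}$$

For $j\le0$, nothing is computed and $|V(\mu)|\le1$. Let $j\ge1$. Leaves are called only at levels $l\le J$, so every recursive call has index at most $J-\Delta<j$.

In Steps 1 and 2, we condition on a proposal that satisfies $P\le2\hat P$.

**Step 1: Leaf error.** For $|h|=T$, put

$$\Phi(h)=\frac{R(h)+\gamma^TV(\mu_h)}{\hat P(h)},$$

so that $|\Phi|\le2$. Apply Lemma 3, and apply the induction hypothesis conditionally on $\nu$. For $0\le l\le J$, this gives

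$$\|\mathrm{Search}_l(h)-\Phi(h)\|_q\le\frac{2^{-l}+\gamma^T(P(h)+1)2^{\Delta-l}}{\hat P(h)}\le6\cdot2^{-l}.$$

Define $U(h)=\mathbb E\,\mathrm{Search}_J(h)$ at the leaves. At shorter histories, define $U(h)=\max_a\mathbb E_zU(haz)$, with $z$ drawn from the proposal. By (6), the same backward recursion started from $\Phi$ yields $V(\mu)$. Hence

$$|U(\emptyset)-V(\mu)|\le6\cdot2^{-J},\qquad|U|\le8 .$$

**Step 2: Search error.** We claim that

$$\|\mathrm{Search}_i(h)-U(h)\|_q\le12\cdot2^{-i}\tag{8}$$

for $-1\le i\le J$ at the leaves, and for all $i\ge-1$ at shorter histories. The leaves and the case $i=-1$ follow from Step 1. We proceed by backward induction on $|h|$.

The mean of $S_a$ telescopes to $\mathbb E\,\mathrm{Search}_{l^*}(haz)$. If $l^*=i+1$, this is within $12\cdot2^{-i-1}$ of $\mathbb E_zU(haz)$. Otherwise the children are leaves and $l^*=J$, so the two means are equal.

By (8) for the children, a difference at level $l$ has $L^q$ norm at most $36\cdot2^{-l}$. After centering, its norm is at most $72\cdot2^{-l}$. The differences are independent, so (3) gives

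$$\|S_a-\mathbb ES_a\|_q^2\le q\sum_{l\le i+1}\frac{72^2\,4^{-l}}{216q\cdot6^{i+1-l}}\le72\cdot4^{-i-1}.$$

Consequently,

$$\bigl\|\max_a|S_a-\mathbb ES_a|\bigr\|_q\le K^{1/q}\sqrt{72}\;2^{-i-1}\le12\cdot2^{-i-1}.$$

Adding the bias proves (8).

**Step 3: Total error.** For a good proposal, the error at the root is at most $18\cdot2^{-J}\le2^{-j-1}$. Clipping does not increase it. For a bad proposal, the clipped output has error at most $2$. By Lemma 2, this contributes at most $2\cdot2^{-(j+2)}$ to the $L^q$ norm. The first part of (7) follows.

**Step 4: Cost.** By Lemma 3 and the induction hypothesis, a leaf at level $0\le l\le J$ costs at most $(c_1+c_*2^{-\tau\Delta})2^{\tau l}$, where $c_1$ does not depend on $c_*$. Since $\tau\ge3$, this is at most $C_T8^l$, with

$$C_T=(c_1+c_*2^{-\tau\Delta})\,2^{(\tau-3)J}.$$

Enlarge $c_1$ so that the bookkeeping per sampled observation costs at most $c_1/32$.

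Suppose that calls at depth $t+1$ and level $l$ cost at most $C_{t+1}8^l$. Then a call at depth $t$ and level $i$ costs at most

$$K\sum_{l=0}^{i+1}216q\cdot6^{i+1-l}\cdot\tfrac{37}{32}\,C_{t+1}8^l\le7992\,qK\,C_{t+1}8^i\le B_{\mathcal A}C_{t+1}8^i .$$

So we may take $C_t=B_{\mathcal A}C_{t+1}$. The proposal costs at most $c_2j$. Using (4), the total cost is at most

$$c_2j+B_{\mathcal A}^T(c_1+c_*2^{-\tau\Delta})2^{\tau(j+6)}\le\bigl(c_2+2^{6\tau}B_{\mathcal A}^Tc_1+\tfrac12c_*\bigr)2^{\tau j}.$$

The choice $c_*=2(c_2+2^{6\tau}B_{\mathcal A}^Tc_1)$ proves (7). This cost bound is deterministic.

**Step 5: Confidence.** By Markov's inequality, one run has error greater than $2^{1-j}$ with probability at most $\frac14$. By Hoeffding's inequality, the median of $\lceil8\log(2/\delta)\rceil$ runs has such an error with probability at most $\delta$. The largest affordable $j$ satisfies $2^{-j}=O((\log(2/\delta)/n)^{1/\tau})$. Undoing the scaling of the rewards completes the proof. ∎

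## D Proof of Theorem 3

### D.1 Two indistinguishable priors

Fix $m\in[-1,1]^M$ and $\beta\in(0,1]$. A *coin sample* is a pair $(i,y)$, where $i$ is uniform on $\{1,\dots,M\}$ and $y\in\{\pm1\}$ has conditional mean $\beta m_i$.

**Lemma 4 (Moment matching).** For every integer $d\ge1$ there is $c_d\ge1$ with the following property. For each $\rho\in(0,1/c_d]$, there are symmetric distributions $Q_0,Q_1$ on $[-1,1]$ that have equal moments up to order $2d+1$ and satisfy

$$Q_0(m_1\ne0)\le c_d\rho^2,\qquad\mathbb E_{Q_1}|m_1|\ge\rho/2 .$$

If $n\beta^2\le M^{1-1/d}/5$, then the laws of $n$ coin samples under $m\sim Q_0^{\otimes M}$ and under $m\sim Q_1^{\otimes M}$ are within total variation distance $1/10$.

*Proof.* Let $\ell_0,\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $0,1/d,\dots,1$, evaluated at $\rho^2$. They sum to one. For $j\ge1$ the basis polynomial vanishes at zero, so $\sum_{j\ge1}|\ell_j|\le c_d\rho^2\le1$. In particular, $\ell_0\ge0$.

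The two measures

$$\sum_j\ell_j^+\delta_{j/d}\qquad\text{and}\qquad\delta_{\rho^2}+\sum_j\ell_j^-\delta_{j/d}$$

agree on polynomials of degree at most $d$. Their common mass lies in $[1,2]$. Normalize them, use them as the laws of $m_1^2$, and attach a uniform sign. This gives $Q_0$ and $Q_1$, respectively.

Now condition on the sampled indices, and let $n_i$ count index $i$. The signs attached to $i$ have density $\sum_E\beta^{|E|}\mathbb E[m_i^{|E|}]\prod_{t\in E}y_t$ with respect to the uniform law, where $E$ ranges over subsets of these samples. By Cauchy–Schwarz and orthogonality, the two laws of these signs are within distance

$$\frac12\Bigl(\sum_{j>2d}\binom{n_i}{j}\beta^{2j}\Bigr)^{1/2}.$$

Different indices are conditionally independent, and $\mathbb E\binom{n_i}{j}\le(n/M)^j/j!$. Summing over $i$ and applying Jensen's inequality bounds the total distance by $\frac M2(n\beta^2/M)^d\le\frac1{10}$. ∎

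**Testing principle.** Consider POMDPs indexed by $m$, in which each simulator call can be answered from at most one coin sample. Suppose that, for some $v$, the value is below $v-\varepsilon$ with probability at least $0.9$ under $Q_0$, and above $v+\varepsilon$ with probability at least $0.9$ under $Q_1$. Then

$$\mathcal N(\varepsilon)>M^{1-1/d}/(5\beta^2).\tag{9}$$

Otherwise, comparing the planner's output with $v$ would give a test whose two errors sum to at most $0.7$. Lemma 4 forces this sum to be at least $0.9$.

### D.2 Codes that attain the Rényi capacity

A *code* of length $H$ is a list $F_1,\dots,F_M$ of densities on $\mathcal Z^H$, each a product of $H$ members of $\mathcal W$. Its optimal decoding probability is

$$S=\frac1M\int\max_iF_i .$$

**Lemma 5 (Code selection).** For every $\tau>1$ and $\eta>0$, some code of some length $H\ge1$ satisfies

$$M^{1/\tau}S\ge e^{-\eta H}B_\tau^{H/\tau}.\tag{10}$$

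*Proof.* By (1), there is a finitely supported $\omega$ with

$$I:=\int(\mathbb E_\omega w^p)^{1/p}>e^{-\eta}B_\tau^{1/\tau}.$$

Let $F$ be the product of $H$ independent draws from $\omega$. Then $\int(\mathbb EF^p)^{1/p}=I^H$. Choose an integer $J=O(H)$ such that every possible value of $F$ has probability at least $2^{-J}$.

Fix $z$. Let $y_j$ be the largest $y$ with $\mathbb P(F(z)\ge y)\ge2^{-j}$. Then $y_J$ is the largest possible value of $F(z)$. Splitting the quantiles dyadically gives

$$\mathbb EF(z)^p\le2\sum_{j=0}^J2^{-j}y_j^p .$$

The maximum of $2^j$ independent copies of $F(z)$ is at least $y_j$ with probability at least $\frac12$. Therefore

$$(\mathbb EF(z)^p)^{1/p}\le4\sum_{j=0}^J2^{-j/p}\,\mathbb E\max_{i\le2^j}F_i(z).$$

Integrating over $z$ gives $I^H\le4\sum_j2^{j/\tau}\mathbb ES_j$, where $S_j$ is the decoding probability of a random code of size $2^j$. Some code thus has $M^{1/\tau}S\ge I^H/(4J+4)$. For large $H$, this implies (10). ∎

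### D.3 Part (i)

**Step 1: The code.** Fix $2<\tau<\theta$, so that $\gamma^\tau B_\tau\ge1$. Fix also $d\ge1$ and $0<\eta<\tau^{-1}\log B_\tau$. Take a code from Lemma 5, with parameters $(H_0,M_0,S_0)$. By (10), $M_0>1$.

The $n$-fold product of this code has parameters $H=nH_0$, $M=M_0^n$ and $S=S_0^n$. It again satisfies (10), and in particular $S\ge M^{-1/\tau}$. All limits below are as $n\to\infty$.

**Step 2: The POMDP.** The initial state consists of a coin sample $(i,y)$ with $\beta=1$, together with a clock. Transitions only advance the clock. At time $t\in\{1,\dots,H\}$, the observation density is the $t$-th factor of $F_i$. At all other times it is a fixed member of $\mathcal W$.

One action stands for $-1$ and the others for $+1$. The only reward is $\mathbb 1\{a_H=y\}$, at time $H$. Thus only $b_0$ depends on $m$. Optimizing the final guess gives

$$V^*(b_0)=\frac{\gamma^H}2(1+\Psi),\qquad\Psi=\frac1M\int\Bigl|\sum_im_iF_i\Bigr| .\tag{11}$$

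Use the priors of Lemma 4 with $\rho=\exp(-2\eta H\tau/(\tau-2))$. This choice is admissible for large $n$.

**Step 3: The value under $Q_0$.** Symmetry, the inequality $p<2$ and Jensen's inequality give

$$\mathbb E\Bigl|\sum_im_iF_i\Bigr|\le\mathbb E\Bigl(\sum_im_i^2F_i^2\Bigr)^{1/2}\le\mathbb E\Bigl(\sum_i|m_i|^pF_i^p\Bigr)^{1/p}\le\Bigl(c_d\rho^2\sum_iF_i^p\Bigr)^{1/p}.$$

Apply Hölder's inequality with the weight $\varphi^{\otimes H}$, and take the infimum in (1). This yields $\int(\sum_iF_i^p)^{1/p}\le M^{1/p}B_\tau^{H/\tau}$. By (10) and the choice of $\rho$,

$$\mathbb E\Psi\le c_d\rho^{2-2/\tau}e^{\eta H}S=c_de^{-\eta H}\rho S .$$

Hence $\Psi\le0.1\rho S$ with probability tending to one.

**Step 4: The value under $Q_1$.** At each $z$, condition on the coefficient of the largest $F_i(z)$. The other coefficients have mean zero, so Jensen's inequality gives

$$\mathbb E\Psi\ge S\,\mathbb E|m_1|\ge\rho S/2 .$$

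The function $\Psi$ is $1/M$-Lipschitz in each $m_i$. The two priors have the same second moment, so the Efron–Stein inequality gives $\operatorname{Var}\Psi\le c_d\rho^2/M$. This is $o(\rho^2S^2)$, because $MS^2\ge M^{1-2/\tau}\to\infty$. Hence $\Psi\ge0.4\rho S$ with probability tending to one.

**Step 5: The exponent.** Put $\varepsilon_n=\gamma^H\rho S/20$. For large $n$, (9) gives $\mathcal N(\varepsilon_n)>M^{1-1/d}/5$.

Let $c=\tau+2\tau^2/(\tau-2)$. Using (10), $B_\tau\ge\gamma^{-\tau}$ and $\varepsilon_n\le\gamma^H$, we obtain

$$M\ge(\gamma^HS)^{-\tau}e^{-\eta\tau H}=(20\varepsilon_n)^{-\tau}e^{-c\eta H}\ge20^{-\tau}\varepsilon_n^{-\tau+c\eta/\log(1/\gamma)} .$$

The sequence $\varepsilon_n$ is geometric and $\mathcal N$ is monotone. Therefore

$$\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ge\Bigl(1-\frac1d\Bigr)\Bigl(\tau-\frac{c\eta}{\log(1/\gamma)}\Bigr).$$

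Let $\eta\to0$ and $d\to\infty$, and then let $\tau\uparrow\theta$. ∎

### D.4 Part (ii)

Fix a nonzero odd Lipschitz function $\psi$ on $[-\frac12,\frac12]^k$ that vanishes on the boundary and satisfies $|\psi|\le1$. Divide $[0,1]^k$ into $M=g^k$ equal cubes with centers $z^i$. Put $\psi_i(z)=\psi(g(z-z^i))$ on cube $i$, and $\psi_i=0$ elsewhere.

Take $\beta=cg^{-s}$ for a small constant $c$. By richness, $\mathcal W$ contains the two densities

$$w_\pm=1\pm\beta\sum_im_i\psi_i .$$

The state consists of a uniform sign and a clock. At time one, it emits an observation from the corresponding density, and the agent is rewarded for guessing the sign. There are no other rewards, and all other observations are uniform. Then

$$V^*(b_0)=\frac\gamma2\Bigl(1+\frac{\beta\|\psi\|_{L^1}}M\sum_i|m_i|\Bigr).$$

One coin sample $(i,y)$ simulates a draw from $w_\pm$: sample from the density $M(1\pm y\psi_i)$ on cube $i$.

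Fix $d$ and take $\rho=1/(10c_d)$. The means of $|m_1|$ under the two priors differ by at least $0.4\rho$. By the law of large numbers, (9) applies for all large $g$, with $\varepsilon$ a constant multiple of $g^{-s}$. Hence

$$\mathcal N(\varepsilon)=\Omega\bigl(\varepsilon^{-2-(1-1/d)k/s}\bigr).$$

Let $d\to\infty$. ∎

### D.5 Part (iii)

We use the hidden-leaf argument of [2]. The state records the actions taken so far, and all states emit the same density. Rewards either vanish everywhere, or equal one at a single uniformly chosen state–action pair of depth $H$. The value is accordingly $0$ or $\gamma^H$.

A planner making $n$ calls finds the pair with probability at most $n/K^{H+1}$. Otherwise it sees the same answers in both cases. Thus $\mathcal N(\gamma^H/3)\ge K^{H+1}/2$, and monotonicity gives the claim. ∎

## E Proof of Corollary 5

**(i)** Put $\gamma=B^{-1/\tau}$ and add a clock to the state. Multiply the reward at time $t\le L$ by $\gamma^{L-t}$, and set later rewards to zero. The discounted value of the new POMDP is $\gamma^L$ times the original value. Theorem 2 applies with a constant independent of $L$. It reaches accuracy $\gamma^L\varepsilon$ at cost $O(B^L\varepsilon^{-\tau})$.

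**(ii)** The upper bound follows from (i) by letting $\tau\downarrow\kappa$. For the joint generator, take $B$ so large that $\gamma^2B_2<1$. Then $\theta+k/s\le\kappa<\tau$, and the last statement of Theorem 2 applies. The construction in Appendix D.4 has a reward only at time one, so it proves the lower bound for every $L\ge1$. This bound passes to the joint generator, since two simulator calls reproduce one call to $G$.

**(iii)** Letting $\tau\to\infty$ in (i) gives $\limsup_L\mathcal N_L(\varepsilon)^{1/L}\le e^C$ for every $\varepsilon\le1$.

Conversely, fix $0<R<C$. Shannon's coding theorem provides codes of length $L$ with $M=\lceil e^{RL}\rceil$ and $S\to1$. Use them in the POMDP of (11), without discounting. Restricting the integral to the decoding regions gives

$$\frac1M\sum_i|m_i|-2(1-S)\le\Psi\le\frac1M\sum_i|m_i| .$$

Fix $d$ and take $\rho=1/(10c_d)$. By the law of large numbers, the testing principle applies with $\varepsilon=\rho/20$ for all large $L$. Hence

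$$\liminf_{L\to\infty}\mathcal N_L(\varepsilon)^{1/L}\ge e^{R(1-1/d)}\qquad\text{for all }\varepsilon\le\rho/20 .$$

Letting $d\to\infty$ and $R\uparrow C$ completes the proof. ∎
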